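# Federated Q-Learning with Summed Messages: Communication Lower Bounds and an Almost Optimal Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated reinforcement learning in tabular episodic Markov decision processes when the server sees only sums of the agents' messages, as it does under secure aggregation. The algorithm FedQ-Advantage needs only such sums. With $M$ agents, $S$ states, $A$ actions and horizon $H$, it reaches almost optimal regret using $\tilde O(H^3S^2A)$ scalars per agent. We prove that the smallest possible cost is $\tilde\Theta(HSA)$ bits per agent once $M$ exceeds $A$ by a polylogarithmic factor. The lower bound allows arbitrary local computation and adaptive rounds. It has the size of a whole $Q$-table, although a policy takes only $HS\log_2A$ bits to describe. A second lower bound shows that below a small constant times $HSA$ bits, the regret grows at least like $M^{3/4}$ instead of $M^{1/2}$. The matching upper bound is attained by a model-free algorithm, FedQ-Snapshot, which pools the reference part of each value estimate and learns the advantage part locally.

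## 1 Introduction

In federated reinforcement learning (FRL), several agents explore copies of an unknown Markov decision process (MDP) and combine what they learn through a server. Often the server receives only the sum of their messages. Secure aggregation enforces this for privacy (Bonawitz et al., 2017), and all-reduce systems use it for efficiency. This paper determines, up to logarithms, how much communication such a server needs for almost optimal regret. Appendix A discusses related work and the origin of our techniques.

### 1.1 Communication in federated Q-learning: prior works and limitations

If each agent takes $T$ steps, even complete sharing of data leaves a worst-case regret of $\Omega(\sqrt{H^2SAMT})$ (Domingues et al., 2021). Regret of this order, up to logarithms and for large $T$, is called *almost optimal*.

Zheng et al. (2024) obtained a linear speedup with communication logarithmic in $T$. FedQ-Advantage (Zheng et al., 2025) made the regret almost optimal, using $O(H^3S^2A\log H\log T)$ scalars per agent in its cheaper mode. Zhang et al. (2025) reduced its burn-in cost, and Labbi et al. (2025) gave a model-based alternative.

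The server of FedQ-Advantage uses each uploaded statistic only through its sum over the agents. We know of no lower bound that captures this restriction. The bound of Salgia and Chi (2024) concerns a fixed $Q$-learning recursion with periodic averaging. For unrestricted messages, Wang et al. (2020) show that bandits can be learned with communication only logarithmic in the number of actions. We therefore ask:

> *How far can the communication cost of FedQ-Advantage be reduced if the server continues to see only sums?*

### 1.2 Summary of our contributions

It can be reduced by a factor $H^2S$ and, up to logarithms, no further.

- **Lower bounds.** Almost optimal regret requires $\tilde\Omega(HSA)$ bits per agent as soon as $M$ is slightly larger than $A$ (Theorem 4.1). With at most $cHSA$ bits, for a small constant $c$, the regret is $\Omega(M^{3/4}\sqrt{HT})$ (Theorem 4.2). Both bounds hold for a fixed initial state and known rewards, and neither restricts the learning rule.

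- **Algorithmic design.** FedQ-Snapshot uses $\tilde O(HSA)$ bits of communication and stores $\tilde O(HSA)$ numbers per agent. Its regret is almost optimal under adversarial initial states (Theorem 4.3).

- **Technical novelty.** A sum does not depend on how its terms are grouped, and we use this in two ways. (1) *Random grouping.* Random groups of agents cannot specialize in different actions, even when individual agents sample adaptively. (2) *Hidden heterogeneity.* Agents split at random between two nearby MDPs are indistinguishable from agents who all face the average MDP. This transfers worst-case two-party lower bounds to a problem with identical environments.

**Table 1.** Regret and communication when the server uses only sums.

| Result | Regret | Communication per agent |
|---|---|---|
| Fed-UCBVI (Labbi et al., 2025) | almost optimal | $\tilde O(H^2S^2A^2(\log T+M\log\log T))$ scalars |
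| FedQ-Advantage (Zheng et al., 2025) | almost optimal | $O(H^3S^2A\log H\log T)$ scalars |
| FedQ-Snapshot (**this work**) | almost optimal | $\tilde O(HSA)$ bits |
| Lower bound for $M\gg A$ (**this work**) | almost optimal | $\tilde\Omega(HSA)$ bits |
| Lower bound (**this work**) | $o(M^{3/4}\sqrt{HT})$ | $\Omega(HSA)$ bits |

Section 2 sets up the model, Section 3 describes the hard instances and the algorithm, and Section 4 states the results. The proofs are in the appendices.

## 2 Background and problem formulation

### 2.1 Preliminaries

**Tabular episodic MDP.** An episode has $H$ steps. Taking action $a$ in state $s$ at step $h$ is a *visit* to the triple $e=(s,a,h)$. It yields a known reward $r_e\in[0,1]$ and a next state drawn from an unknown distribution $P_e$. We write $P_ef$ for the mean of $f$ under $P_e$.

**Value functions.** Let $V_h^\pi$ be the value function of a policy $\pi$. The optimal values satisfy $Q^\star(e)=r_e+P_eV^\star_{h+1}$ and $V_h^\star(s)=\max_aQ^\star(s,a,h)$, with $V^\star_{H+1}=0$.

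### 2.2 The federated RL framework with summed messages

Each of the $M$ agents plays $U$ episodes, and $T=HU$. If agent $m$ starts episode $u$ at $s_1^{m,u}$ and uses policy $\pi^{m,u}$, then
$$\mathrm{Regret}(T)=\sum_{m=1}^M\sum_{u=1}^U\big(V_1^\star-V_1^{\pi^{m,u}}\big)(s_1^{m,u}).$$

A *sum-only protocol* proceeds in rounds, each with two parts.

1. **Exploration.** In each time slot, every agent plays one episode or idles, and may then send a signal. Exploration ends after the first slot containing a signal, or after $U$ slots. Its length is announced, at a cost of $\lceil\log_2(U+1)\rceil$ bits.
2. **Aggregation.** The server requests any finite number of sums, one after another. For each it names a finite commutative monoid $\mathcal G$, every agent contributes an element, and the total is announced. This costs $\lceil\log_2|\mathcal G|\rceil$ bits.

The *public history* consists of a shared random seed and all announcements. It determines the server's requests and when the protocol halts, by which time every agent must have played its $U$ episodes. An agent's decisions are arbitrary functions of its index, its private seed, its own trajectories and the public history. The *communication cost* $B$ is the largest expected total cost over all environments. Every agent takes part in every sum, so $B$ is a cost per agent. Note that $B\ge1$.

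The model includes modular addition of vectors, maxima and bitwise OR. Further broadcasts are free, because the server knows nothing beyond the public history. Signals and idling cover both synchronization modes of FedQ-Advantage. We count bits because a single real number of unlimited precision could encode a whole table.

## 3 Instance and algorithm design

### 3.1 Basic structure: two families of hard MDPs

Both families start in a waiting state and have two absorbing states $s_+$ and $s_-$. The reward is 1 in $s_+$ during the last $\lceil H/2\rceil$ steps, and 0 otherwise.

Certain triples are *arms*. Every episode pulls exactly one arm, no later than step $\lfloor H/2\rfloor$. Arm $e$ produces an *outcome* $X\in\{\pm1\}$ with mean $\theta_e$ and moves to $s_+$ or $s_-$ accordingly. A deficit of $\Delta$ in $\theta_e$ thus costs at least $H\Delta/4$ in value.

**Family I (random contexts).** Let $S,H\ge4$ and $h_1=\lfloor H/2\rfloor-1$. At step $h\le h_1$, whatever the action, the agent leaves the waiting state with probability $1/(h_1-h+1)$. It moves to one of the other $S-3$ states, chosen uniformly. The resulting state–step pair is the *context*, and its $A$ actions are arms. The context is uniform over $d=(S-3)h_1\ge SH/20$ possibilities.

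**Family II (free choice).** This follows Domingues et al. (2021). Let $S\ge4$ and $H\ge4+4\lceil\log_AS\rceil$. The agent chooses at which of the first $\lfloor H/4\rfloor$ steps to leave the waiting state. It then descends a deterministic tree with $\lfloor S/2\rfloor-1$ leaves, depth at most $\lceil\log_AS\rceil$ and at most $S-3$ nodes. The actions at the leaves are arms. The agent therefore chooses freely among $n=\lfloor H/4\rfloor(\lfloor S/2\rfloor-1)A\ge HSA/40$ arms.

### 3.2 Algorithm details

Let $N=MU$, $\iota=3\log(2SAMT)$ and $\eta=1/(216H)$. Write $\lceil x\rceil_N$ for $x$ rounded up to a multiple of $1/N$.

**Public quantities.** The reference function $V_h^{\rm ref}$ starts at $H$, and $V^{\rm ref}_{H+1}=0$. The visits of all agents to a triple $e=(s,a,h)$ are divided into *global stages* $j=1,2,\dots$. The *snapshot* $R_{e,j}$ is a copy of $V^{\rm ref}_{h+1}$ taken when stage $j$ opens. The triple also has a *record* $(R_e,G_e)$, initially $(R_{e,1},H)$, in which $G_e$ is an upper confidence bound on $P_eR_e$.

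**Private quantities.** Agent $m$ holds a table $Q^m$, initially $H$, and uses
$$V_h^m(s)=\min\Big\{\max_aQ^m(s,a,h),\ V_h^{\rm ref}(s)\Big\},\qquad V^m_{H+1}=0.$$
Its own visits to each triple are divided into *local stages* of lengths $\ell_1=H$ and $\ell_{k+1}=\lfloor(1+1/H)\ell_k\rfloor$.

FedQ-Snapshot repeats the following steps in each of $U$ slots.

**Step 1. Exploration.** Every agent plays one episode greedily with respect to $Q^m$. Consider a visit to $e=(s,a,h)$ in global stage $j$, with next state $s'$. Using the values from the start of the episode, the agent

- adds $\big(1,\ R_{e,j}(s'),\ R_{e,j}(s')^2,\ V_h^m(s)\big)$ to four accumulators for $e$;
- computes $Y=G_e-(1-\eta)\big(R_e(s')-V_{h+1}^m(s')\big)$;
- flags $e$ with probability $\min\{1,\iota/(2^jM)\}$.

**Step 2. Local update.** If a local stage of length $\ell$ has just ended, and $\bar Y$ is the mean of its $Y$ values, the agent sets
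$$Q^m(e)\leftarrow\min\Big\{Q^m(e),\ \Big\lceil\Big(r_e+\bar Y+\frac{H\iota}{\eta\ell}\Big)_+\Big\rceil_N\Big\}.$$

**Step 3. Polling.** Agents with a flag send a signal. The server finds the flagged triples by descending a binary tree over all triples, requesting at each node the number of agents with a flag below it. It then *polls* each flagged triple by requesting the sums $(n,\mu_1,\mu_2,v)$ of its four accumulators. The flags are cleared.

**Step 4. Global update.** If $n\ge2^jM$, the stage closes. With $\hat\sigma^2=\mu_2/n-(\mu_1/n)^2$, everyone sets
$$R_e\leftarrow R_{e,j},\qquad G_e\leftarrow\min\Big\{H,\ \frac{\mu_1}{n}+\sqrt{\frac{2\hat\sigma^2\iota}{n}}+\frac{3H\iota}{n}\Big\},$$
$$V_h^{\rm ref}(s)\leftarrow\min\{V_h^{\rm ref}(s),\lceil v/n\rceil_N\}.$$
The accumulators for $e$ are reset and stage $j+1$ opens.

### 3.3 Intuition behind the designs

**Why sums force a factor $A$.** With individual messages, one team of agents can evaluate each action, and only the winners need to be compared. A summed message must instead make room for all teams at once. Our proof regroups the agents at random, so that each group has weak evidence about every action. A group cannot tell which evidence matters, so it must report on all actions.

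**Why the speedup collapses.** Suppose each agent secretly faces one of two nearby MDPs. The mixture agrees with the average MDP to first order, so the protocol must still find the best arm of the average. Two parties who each know only one of the MDPs can run the protocol by exchanging partial sums, and thereby solve set disjointness.

**Why one table suffices.** The noisy term $P_eR_e$ needs everyone's data, but only logarithmically many updates. The advantage $P_e(V^m_{h+1}-R_e)$ needs $H$ times more updates, but is small enough to estimate locally. Both terms use the same snapshot, so their different update times create no bias.

## 4 Lower bounds and performance guarantees

Below, $c$ and $C$ denote positive absolute constants.

**Theorem 4.1 (Regret under a communication budget).** *Let $S,H\ge4$, $A\ge2$ and $T\ge CSH^2\log(2M)$. For every sum-only protocol with cost $B$, some MDP in Family I gives*
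$$\mathbb E\,\mathrm{Regret}(T)\ge c\sqrt{H^2SAMT}\cdot\min\left\{\sqrt{\frac{HSA}{B}},\ \frac{\sqrt{M/A}}{\log(2M)}\right\}.$$

Suppose a protocol has regret at most $\kappa\sqrt{H^2SAMT}$ on every MDP. If $M>(\kappa/c)^2A\log^2(2M)$, the theorem gives $B\ge(c/\kappa)^2HSA$. For polylogarithmic $\kappa$, this is $\tilde\Omega(HSA)$.

This leaves open whether a moderately larger regret could buy much cheaper communication. The next theorem rules that out when there are many agents.

**Theorem 4.2 (Loss of the linear speedup).** *Let $S\ge4$, $A\ge2$ and $H\ge4+4\lceil\log_AS\rceil$. For all $M$ and $U$, and every sum-only protocol with cost $B\le cHSA$, some MDP in Family II gives*
$$\mathbb E\,\mathrm{Regret}(T)\ge\frac{M^{3/4}\sqrt{HT}}{8000}.$$

The ratio of this bound to $\sqrt{H^2SAMT}$ is of order $M^{1/4}/\sqrt{HSA}$, which is unbounded in $M$. The loss is caused by summation. Family II is a multi-armed bandit, so with individual messages the protocol of Wang et al. (2020) has almost optimal regret on it using $O(\log(MHSA))$ scalars per agent on average.

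**Theorem 4.3 (Regret and communication of FedQ-Snapshot).** *FedQ-Snapshot is a sum-only protocol that uses only modular addition. Its cost is $B=O(HSA\,\iota^4)$, and each agent stores $O(HSA\,\iota)$ numbers. On every MDP, with initial states chosen by an adaptive adversary,*
$$\mathbb E\,\mathrm{Regret}(T)=O\big(\sqrt{H^2SAMT\iota}+MSAH^4\iota^2\big).$$

The first term dominates once $T\ge MSAH^6\iota^3$. For comparison, the burn-in cost of Zhang et al. (2025) is $\tilde O(MSAH^{10})$. Unlike their algorithm and FedQ-Advantage, ours lets agents change policies between rounds, and our guarantee is stated in expectation.

## 5 Conclusion

When the server sees only sums and $M$ is moderately larger than $A$, almost optimal regret costs $\tilde\Theta(HSA)$ bits per agent. A model-free algorithm attains this cost. Our results do not determine the cost for $M\lesssim A$, or whether the exponent $3/4$ in Theorem 4.2 can be raised toward 1.

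---

**Organization of the appendix.** Appendix A covers related work and Appendix B collects tools. Appendices C, D and E prove the three theorems in order.

## A Related works

**Lower bounds in FRL.** Salgia and Chi (2024) show that $Q$-learning with intermittent averaging needs $\tilde\Omega(SA/(1-\gamma))$ bits per agent in discounted MDPs with a generative model. Min et al. (2023) bound the number of communications in asynchronous linear MDPs. Our bounds leave the learning rule free and restrict how messages are combined.

**Secure aggregation and sketching.** Chen et al. (2023) determine the cost of securely recovering a histogram, using the entropy of the output. The entropy of a policy is too small to give our bounds. Feldman et al. (2010) study order-independent aggregation, and Alon et al. (1999) use disjointness to show that finding a largest coordinate is hard. Theorem 4.2 uses the latter idea. The new step is Lemma D.1, which makes it apply to identical environments.

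**Distributed sparse estimation.** Shamir (2014) and Braverman et al. (2016) show that locating a sparse signal costs communication proportional to the ambient dimension. Steps 2 and 3 of Appendix C are a variant of the distributed data processing inequality in the latter paper. There, every machine samples every coordinate. Random grouping lets us handle agents who choose what to sample.

**Variance reduction and triggers.** Our local stages and the reference-advantage decomposition come from Zhang et al. (2020). Pooled stage-wise sums come from Zheng et al. (2025). Frozen references appear in Wainwright (2019), value functions attached to individual triples in Ménard et al. (2021), and global control variates for local updates in Karimireddy et al. (2020). Randomized counting triggers are due to Cormode et al. (2011).

## B Basic facts and concentration inequalities

Let $\omega$ collect all public and private seeds. Given $\omega$, the protocol is deterministic.

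Fix $\omega$ and a grouping $g:[M]\to[t]$. Suppose that the contexts and outcomes seen by group $j$ are read from an input $X_j$. The *transcript* $\Pi$ lists the length of each round, the groups that signaled in its last slot, and the $t$ partial sums of each aggregation.

**Lemma B.1.** *(a) The transcript has a prefix-free encoding of length at most $2t$ times the cost of the run. (b) Each event $\{\Pi=\varpi\}$ is a product set in $(X_1,\dots,X_t)$. On this event, the trajectories of group $j$ are determined by $X_j$.*

*Proof.* By commutativity and associativity, the partial sums determine the announced sums. Each prefix of $\Pi$ therefore determines the public history so far, the format of the next entry, and whether the protocol has halted. Encoding the entries in order proves (a).

For (b), let $\mathcal R_j$ be the set of inputs on which group $j$, given the public history specified by $\varpi$, signals and contributes exactly as $\varpi$ says. Induction over slots and aggregations shows that $\Pi=\varpi$ if and only if $X_j\in\mathcal R_j$ for every $j$. ∎

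**Lemma B.2.** *Let $Z_1,\dots,Z_\ell\in[0,b]$ be adapted, with conditional means $z_i$, and let $0<\eta\le1/2$. Each of the following holds with probability at least $1-e^{-\iota}$:*
$$(1-\eta)\sum Z_i\le\sum z_i+\frac{b\iota}{\eta},\qquad(1-\eta)\sum z_i\le\sum Z_i+\frac{b\iota}{\eta}.$$

*Proof.* By convexity, $\exp\big(\sum_i[uZ_i-(e^u-1)z_i]/b\big)$ has mean at most 1 for every real $u$. Apply Markov's inequality with $u=\log(1+\eta)$ and with $u=-\eta$. Both $\log(1+\eta)$ and $1-e^{-\eta}$ are at least $\eta(1-\eta)$. ∎

**Lemma B.3 (Audibert et al., 2009, Theorem 1).** *Consider $n$ i.i.d. variables in $[0,H]$ with empirical variance $\hat\sigma^2$. With probability at least $1-3e^{-\iota}$, their empirical mean is within $\sqrt{2\hat\sigma^2\iota/n}+3H\iota/n$ of their mean.*

**Lemma B.4 (Kalyanasundaram and Schnitger, 1992; Razborov, 1992).** *Two parties hold $x,y\in\{0,1\}^n$ with at most one common 1. Any public-coin protocol that decides whether a common 1 exists, with error at most $1/3$, exchanges $\Omega(n)$ bits in the worst case.*

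## C Proof of Theorem 4.1

Put $\Lambda=\log(2M)$, $n=dA$ and $\bar N=MU/n$. We choose a large constant $C_1$, then a small constant $c_1$, and then the large constant $C$ of the theorem. Set
$$\lambda=c_1\min\Big\{\frac nB,\frac{M}{A\Lambda^2}\Big\},\quad\epsilon^2=\frac{\lambda}{\bar N},\quad t=\lceil C_1\lambda\Lambda\rceil,\quad\nu=\Big\lfloor\frac{3\bar N}{2t}\Big\rfloor,\quad\beta=\nu\epsilon^2.$$
The assumption on $T$ gives $U\ge Cd\Lambda$, so $\epsilon\le1/2$. Moreover,
$$\beta\le\frac{3\lambda}{2t}\le\frac{3}{2C_1\Lambda},\qquad\text{and either }t=1\text{ or }t\le\frac{2C_1c_1M}{A\Lambda}.\tag{1}$$
In particular, $t\le M$.

**Step 1. The prior and the grouping.** Draw $\theta$ independently across contexts. With probability $1/2$ a context is *null*, meaning that all its arms have mean 0. Otherwise one uniformly chosen arm has mean $\epsilon$ and the others have mean 0.

Assign each agent independently to a uniform group $g(m)\in[t]$, and let $\xi=(g,\omega)$. The input $X_j$ contains $U$ independent uniform contexts for each agent of group $j$. It also contains, for each arm $e$, an independent table $X_{j,e}$ of $MU$ i.i.d. outcomes with mean $\theta_e$. The $k$-th pull of $e$ within group $j$, ordered by slot and then by agent, reads the entry $X_{j,e,k}$.

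For every fixed $g$, this generates the true law of the run. Hence, given $\theta$, *the run is independent of $g$*.

Below, an overline denotes the average over a uniform arm $e$ and over $\theta$ drawn from the prior conditioned on the context of $e$ being null. Let $\theta^e$ be $\theta$ with the mean of $e$ raised to $\epsilon$.

**Step 2. Change of measure.** Fix such a pair $(e,\theta)$. Define
$$L_{j,k}=\prod_{i\le k}(1+\epsilon X_{j,e,i}),\qquad\tau_j=\min\big\{\nu,\ \inf\{k:L_{j,k}>2\}\big\},\qquad L_j=L_{j,\tau_j}.$$
Let $J$ be the smallest $j$ such that group $j$ pulls $e$ more than $\tau_j$ times, and let $J=0$ if there is none.

To decide whether $J=0$, one can run the protocol until some group asks for an entry of $X_{j,e}$ beyond $\tau_j$. So this event depends on those tables only through their stopped prefixes, whose likelihood ratio is $\prod_jL_j$.

By Lemma B.1(b), the inputs $X_1,\dots,X_t$ remain independent given $(\xi,\Pi,J)$. Writing $\hat L_j=\mathbb E_\theta[L_j\mid\xi,\Pi,J]$, we obtain
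$$\mathbb P_{\theta^e}(J=0)=\mathbb E_\theta\Big[\mathbb I[J=0]\prod_j\hat L_j\Big].$$
The same independence gives, for $j\ne k$,
$$\mathbb E_\theta(\hat L_j-1)(\hat L_k-1)=\mathbb E_\theta(L_j-1)(L_k-1)=0.$$

Let $\chi=\sum_j\mathbb E_\theta(\hat L_j-1)^2$. By Chebyshev's and Markov's inequalities, with probability at least $1-8\chi$ we have both $|\sum_j(\hat L_j-1)|\le1/2$ and $\sum_j(\hat L_j-1)^2\le1/4$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the product $\prod_j\hat L_j$ is then at least $e^{-3/4}>0.4$. Thus
$$\mathbb P_{\theta^e}(J=0)\ge0.4\,\big(\mathbb P_\theta(J=0)-8\chi\big).\tag{2}$$

**Step 3. Bounding $\chi$.** Under $\theta$, the variable $L_j-1$ is a sum of $\nu$ martingale differences bounded by $2\epsilon$. Therefore
$$\mathbb E_\theta e^{u(L_j-1)}\le e^{2u^2\beta}\quad\text{for all real }u.\tag{3}$$
Consider any law of $X_{j,e}$ with relative entropy $D$ from its law under $\theta$. By (3) and the Donsker–Varadhan inequality, the mean of $L_j$ under this law is within $\sqrt{8\beta D}$ of 1.

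Apply this to the conditional law given $(\xi,\Pi,J)$. Mutual information is superadditive over independent variables, and $J$ has entropy at most $\log(t+1)\le\Lambda$. Hence
$$\chi\le8\beta\sum_jI_\theta(X_{j,e};\Pi,J\mid\xi)\le8\beta\,(I_{\theta,e}+\Lambda),\qquad I_{\theta,e}:=I_\theta\big((X_{j,e})_{j\le t};\Pi\mid\xi\big).$$

For every $\theta$, superadditivity bounds $\sum_eI_{\theta,e}$ by the entropy of $\Pi$ given $\xi$. This is at most $2tB$ by Lemma B.1(a). A context is null with probability $1/2$, so $\overline{I_{\theta,e}}\le4tB/n$. By (1),
$$\overline\chi\le\frac{48\lambda B}{n}+\frac{12}{C_1}\le48c_1+\frac{12}{C_1}\le\frac1{160}.\tag{4}$$

**Step 4. Bounding $\mathbb P_\theta(J=0)$.** Let $N_e$ be the total number of pulls of $e$. Its context is visited $MU/d$ times in expectation, and the action of $e$ is uniform and independent of $\theta$. So $\overline{\mathbb E_\theta N_e}=\bar N$, and $N_e\le5\bar N/4$ with average probability at least $1/5$. When $N_e\le5\bar N/4$, we have $J=0$ unless one of three events occurs.

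- *Some agent visits the context more than $2U/d$ times.* By Chernoff's bound, this has probability at most $Me^{-U/(3d)}\le Me^{-C\Lambda/3}$.

- *No agent does so, but some group pulls $e$ more than $\nu$ times.* This is impossible if $t=1$. Otherwise condition on the run, which is independent of $g$. A group's number of pulls is then a sum of independent terms in $[0,2U/d]$ with mean at most $5\bar N/(4t)$. It exceeds $3\bar N/(2t)$ with probability at most $e^{-M/(120At)}$. By (1), the union over groups has probability at most $Me^{-\Lambda/(240C_1c_1)}$.

- *Some $\tau_j$ is less than $\nu$.* Then $L_j>2$. By (3), this has probability at most $te^{-1/(8\beta)}\le Me^{-C_1\Lambda/12}$.

Since $Me^{-K\Lambda}\le2^{-K}$ for $K\ge1$, our choice of constants makes the three bounds sum to at most $0.05$. Hence $\overline{\mathbb P_\theta(J=0)}\ge0.15$. By (2) and (4), $\overline{\mathbb P_{\theta^e}(J=0)}\ge0.04$.

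**Step 5. Regret.** If $J=0$, then $N_e\le t\nu\le3MU/(4d)$, because $A\ge2$. The context of $e$ is visited at least $7MU/(8d)$ times, except with probability $e^{-MU/(128d)}\le0.02$. So under $\theta^e$, with average probability at least $0.02$, the agents miss the best arm of this context at least $MU/(8d)$ times.

The parameter $\theta^e$ follows the prior conditioned on this context being non-null. Summing over contexts, the Bayes regret is at least
$$d\cdot\frac12\cdot0.02\cdot\frac{MU}{8d}\cdot\frac{H\epsilon}{4}=\frac{H\sqrt{\lambda nMU}}{3200}.$$
Substituting $n\ge HSA/20$ and the value of $\lambda$ proves the theorem. ∎

## D Proof of Theorem 4.2

Use Family II. Let $x,y\in\{0,1\}^n$ and $0<\epsilon\le1/2$. Put $\theta=\epsilon(x+y)/2$ and $w=\epsilon(x-y)/2$.

Let $\mathbb P$ be the law of the run when all agents face $\theta$. Let $\mathbb P'$ be its law when agent $m$ faces $\theta+\zeta_mw\in\{\epsilon x,\epsilon y\}$, where the $\zeta_m$ are independent uniform signs. The signs are not part of the run.

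**Lemma D.1.** $\mathrm{TV}(\mathbb P,\mathbb P')\le\sqrt M\,U\epsilon^2$.

*Proof.* Reveal $\omega$ and then the $MU$ outcomes, ordered by slot and agent. These determine the run, and the past determines which agent pulls which arm next.

Under $\mathbb P'$, let $b_m$ be the posterior mean of $\zeta_m$. The likelihood factorizes over agents, so $b_m$ changes only when agent $m$ observes an outcome. If it pulls $e$ and observes $X$, Bayes' rule gives the increment
$$\frac{(1-b_m^2)\,w_eX}{1+(\theta_e+b_mw_e)X},$$
which is at most $\epsilon$ in absolute value. Since $b_m$ is a martingale starting at 0, we have $\mathbb E'b_m^2\le U\epsilon^2$ before each of the agent's pulls.

The outcome of this pull has conditional mean $\theta_e+b_mw_e$ under $\mathbb P'$ and $\theta_e$ under $\mathbb P$. The relative entropy between these two laws is at most $b_m^2w_e^2/(1-\theta_e^2)\le b_m^2\epsilon^2/3$. The chain rule gives $\mathrm{KL}(\mathbb P'\|\mathbb P)\le MU^2\epsilon^4/3$, and Pinsker's inequality finishes the proof. ∎

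Set $\epsilon^2=1/(100U\sqrt M)$, so that the distance is at most $0.01$. Suppose that the expected regret is below
$$\frac{MUH\epsilon}{800}=\frac{M^{3/4}\sqrt{HT}}{8000}$$
on every MDP in the family. We construct a protocol for disjointness.

**The reduction.** Alice holds $x$ and Bob holds $y$. With public coins they draw $\omega$, the signs, and a uniform pair $(m,u)\in[M]\times[U]$. Alice simulates the agents with sign $+1$ using the parameter $\epsilon x$. Bob simulates the others using $\epsilon y$. Each privately fixes in advance one uniform random variable per agent and episode, from which the outcome is generated.

In each round, both parties run their agents until one of their own signals or $U$ slots pass. They exchange the two lengths and roll back to the smaller one. For each aggregation they exchange partial sums. The resulting run has law $\mathbb P'$, and the communication is at most twice its cost.

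If the cost is about to exceed $100B$, they stop and answer "disjoint". Otherwise the party simulating agent $m$ announces the arm $e$ pulled in episode $u$. They exchange $x_e$ and $y_e$, and answer "intersecting" if both equal 1.

**Correctness.** The answer is always correct on disjoint inputs. Suppose that $e^\star$ is the unique common 1. Then $\theta_{e^\star}=\epsilon$ and all other means are at most $\epsilon/2$, so every other pull costs at least $H\epsilon/8$.

Under $\mathbb P$, the regret assumption implies that the pair $(m,u)$ pulls $e^\star$ with probability at least $0.99$. By Markov's inequality, the cost is at most $100B$ with probability at least $0.99$. By Lemma D.1, both events hold under $\mathbb P'$ with probability at least $0.97$.

Lemma B.4 now gives $200B+\lceil\log_2n\rceil+2=\Omega(n)$. On the other hand, $1\le B\le cHSA\le40cn$, which also forces $n\ge1/(40c)$. For small enough $c$ these bounds contradict each other. ∎

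## E Proof of Theorem 4.3

A triple has at most $\log_2U+1\le\iota$ global stages. Since $\ell_{k+1}\ge(1+\frac1{2H})\ell_k$, each agent completes at most $1+4H\log U\le2H\iota$ local stages per triple.

### E.1 Communication and memory

In global stage $j$, every poll except the closing one is caused by a distinct flagged visit among the first $2^jM$ visits. A stage therefore has at most $\iota+1$ polls in expectation, and the expected total is $O(HSA\iota^2)$.

Every round except the last contains a poll. Locating and polling a triple takes $O(\iota)$ sums. After scaling by $N$ or $N^2$ where needed, each sum is an integer in $[0,H^2N^3]$. It can be computed modulo $H^2N^3+1$, at a cost of $O(\iota)$ bits. Hence $B=O(HSA\iota^4)$.

Entries of the reference function change at most $HSA\iota$ times in total. A time-stamped list of these changes stores all snapshots, which gives the memory bound.

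### E.2 The good event and optimism

Index visits by $i$. Visit $i$ has triple $e_i$, state $s_i$ and next state $s_i'$. A superscript $(i)$ denotes a quantity held by the visiting agent at the start of that episode, and $(R^{(i)},G^{(i)})$ is the record of $e_i$ at that time. For a visit at step $h$, put
$$Z_i=(R^{(i)}-V^{(i)}_{h+1})(s_i'),\qquad z_i=P_{e_i}(R^{(i)}-V^{(i)}_{h+1}).$$
The reference function never increases, so $Z_i\in[0,H]$.

Let $\mathcal E$ be the event that the following all hold.

1. Both inequalities of Lemma B.2, with $b=H$, hold for every completed local stage.
2. Every record formed from $n$ visits satisfies
$$0\le G_e-P_eR_e\le4\sqrt{\mathrm{Var}_{P_e}(R_e)\,\iota/n}+12H\iota/n.$$
3. Every global stage $j$ has at most $3\cdot2^jM$ visits.

For item 2, the next states at successive visits after a stage opens are i.i.d. and independent of its snapshot. Apply Lemma B.3 for every $n\le N$. Lemma B.2, applied to squared deviations with parameter $1/2$, gives $\hat\sigma^2\le2\mathrm{Var}_{P_e}(R_e)+4H^2\iota/n$, and item 2 follows.

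Item 3 can fail only if no visit with index in $(2^jM,2^{j+1}M]$ within the stage is flagged. This has probability at most $e^{-\iota}$. A union bound gives
$$\mathbb P(\mathcal E^c)\le7HSAN^2e^{-\iota}\le\frac1{HN}.$$

**Lemma E.1.** *On $\mathcal E$, we have $Q^m\ge Q^\star$ and $V^{\rm ref}\ge V^m\ge V^\star$ at all times. After a local stage $\mathcal B$ of length $\ell$ at $e=(s,a,h)$,*
$$Q^m(e)-Q^\star(e)\le\frac1\ell\sum_{i\in\mathcal B}\Big[P_e(V^{(i)}_{h+1}-V^\star_{h+1})+w_i\Big]+\frac{3H\iota}{\eta\ell},$$
*where $w_i=G^{(i)}-P_eR^{(i)}+2\eta P_e(R^{(i)}-V^\star_{h+1})\ge0$.*

*Proof.* Use induction over the updates. By items 1 and 2,
$$\bar Y+\frac{H\iota}{\eta\ell}\ge\frac1\ell\sum_{i\in\mathcal B}(G^{(i)}-z_i)\ge\frac1\ell\sum_{i\in\mathcal B}P_eV^{(i)}_{h+1}\ge P_eV^\star_{h+1}.$$
So local updates preserve optimism. Reference updates preserve it because they average optimistic values.

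For the upper bound, item 1 gives $(1-\eta)\sum Z_i\ge(1-2\eta)\sum z_i-H\iota/\eta$. Substitute this in the update. Then use $z_i\le P_e(R^{(i)}-V^\star_{h+1})$ and bound the rounding error $1/N$ by $H\iota/(\eta\ell)$. ∎

### E.3 Regret

In this subsection, $\sum_i$ runs over all visits at step $h$. Define
$$\delta_h=\sum_i(V_h^{(i)}-V_h^\star)(s_i),\qquad\rho_h=\sum_i(V_h^{{\rm ref},(i)}-V_h^\star)(s_i),\qquad\Gamma_h=\sum_i\big(V_h^\star(s_i)-Q^\star(e_i)\big),$$
with $\delta_{H+1}=\rho_{H+1}=0$. Telescoping the Bellman equation gives $\mathbb E\,\mathrm{Regret}(T)=\sum_h\mathbb E\Gamma_h$. Let $N_e$ count the visits to $e$, and let $\sigma_e^2=\mathrm{Var}_{P_e}(V^\star_{h+1})$. We prove three inequalities on $\mathcal E$.

**Local stages.** The agents act greedily, so $\delta_h+\Gamma_h\le\sum_i(Q^{(i)}-Q^\star)(e_i)$. Each first local stage contributes at most $H^2$. For each later stage, apply Lemma E.1 to the preceding one and use $\ell_{k+1}\le(1+1/H)\ell_k$. This gives
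$$\delta_h+\Gamma_h\le\Big(1+\frac1H\Big)\sum_i\Big[P_{e_i}(V^{(i)}_{h+1}-V^\star_{h+1})+w_i\Big]+O(MSAH^3\iota^2).\tag{5}$$

**Global stages.** The first two global stages of a triple contain at most $18M$ visits, each with $w_i\le2H$.

A visit in stage $j\ge3$ uses the snapshot $R=R_{e,j-1}$ and a record formed from $n\ge2^{j-1}M$ visits. Since $0\le R-V^\star_{h+1}\le H$,
$$\sqrt{\mathrm{Var}_{P_e}(R)}\le\sigma_e+\sqrt{H\,P_e(R-V^\star_{h+1})}.$$
Item 2 and the AM–GM inequality then give
$$w_i\le4\sigma_e\sqrt{\iota/n}+3\eta P_e(R-V^\star_{h+1})+\frac{16H\iota}{\eta n}.$$

The snapshot $R$ was taken after stage $j-2$. It is therefore pointwise at most the reference function held at every visit of that stage. Stage $j$ has at most 12 times as many visits as stage $j-2$, and the first term sums geometrically over $j$. Hence
$$\sum_iw_i\le36\eta\sum_iP_{e_i}(V^{{\rm ref},(i)}_{h+1}-V^\star_{h+1})+O\Big(\sum_{s,a}\sigma_e\sqrt{\iota N_e}+MSAH^2\iota^2\Big).\tag{6}$$

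**The reference function.** During stage $j\ge2$ of $(s,a,h)$, the value $V_h^{\rm ref}(s)$ is at most $1/N$ plus the mean of $V_h^{(i)}(s)$ over stage $j-1$. Stage $j$ has at most 6 times as many visits as stage $j-1$, so
$$\rho_h\le6\delta_h+6MSAH+1.\tag{7}$$

**Combining the bounds.** Outside $\mathcal E$, every sum over visits in (5)–(7) has absolute value $O(HN)$. The three inequalities therefore hold in expectation with an additional $O(1)$ term.

The tables are fixed during an episode. So the sum of $P_{e_i}(V^{(i)}_{h+1}-V^\star_{h+1})$ has mean $\mathbb E\delta_{h+1}$, and the corresponding sum for the reference function has mean $\mathbb E\rho_{h+1}$. Since $216\eta=1/H$, we obtain
$$\mathbb E\delta_h+\mathbb E\Gamma_h\le\Big(1+\frac1H\Big)^2\mathbb E\delta_{h+1}+O\Big(\mathbb E\sum_{s,a}\sigma_e\sqrt{\iota N_e}+MSAH^3\iota^2\Big).$$
Multiply by $(1+1/H)^{2(h-1)}$, which lies between 1 and $\exp(2)$, and sum over $h$. Using $\Gamma_h\ge0$ and $\mathbb E\delta_1\ge-1$,
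$$\mathbb E\,\mathrm{Regret}(T)=O\Big(\mathbb E\sum_e\sigma_e\sqrt{\iota N_e}+MSAH^4\iota^2\Big).$$

It remains to bound the variances, which we do as in Zheng et al. (2025). Along any episode, $0\le P_{e_h}V^\star_{h+1}\le V_h^\star(s_h)\le H$. Therefore
$$\mathbb E\sum_h\sigma_{e_h}^2\le\mathbb E\sum_h\Big[V_h^\star(s_h)^2-(P_{e_h}V^\star_{h+1})^2\Big]\le2H\,\mathbb E\sum_h\Big[V_h^\star(s_h)-P_{e_h}V^\star_{h+1}\Big]\le2H^2.$$
The Cauchy–Schwarz inequality now gives
$$\mathbb E\sum_e\sigma_e\sqrt{N_e}\le\sqrt{HSA\cdot2H^2N}=\sqrt{2H^2SAMT},$$
which completes the proof. ∎
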